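# Sparse Algorithms Can Be Stable: The Sparsity–Stability Trade-off for Linear Predictors and Single-Layer GCNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity and uniform stability are widely believed to be incompatible, and $\ell_p$ penalties have been proposed for graph convolutional networks (GCNs) as a compromise. This paper determines what sparsity costs. Consider learners that see $n$ samples with $d$ bounded features, use at most $k$ features, and come within $\varepsilon$ of the best risk on the $\ell_1$ ball. Put $\gamma=\log(2d)/(n\varepsilon)$. There are three answers. A minimizer of a fixed penalized risk has stability bounded below by a constant, whatever the penalty and even for $k=d/2$. A deterministic learner with $k\le\sqrt d$ has stability $\Omega(\gamma+\sqrt{\gamma/k})$. This order is attained for the hinge loss, and for all smooth convex losses once $n$ is polynomially large. A random penalty removes the trade-off. It yields a learner that, for every random seed, uses $O(\log^3 d/\varepsilon)$ features for smooth losses and has stability $O(\gamma)$, which is optimal even among dense learners.

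## 1 Introduction

A sparse predictor is cheap to evaluate and easy to inspect. A uniformly stable algorithm reacts little to any one training point, and therefore generalizes [Bousquet and Elisseeff, 2002]. Both properties matter for GCNs, whose node features are often high-dimensional and whose generalization is often studied through stability [Verma and Zhang, 2019].

The no-free-lunch theorem of Xu, Caramanis and Mannor [2012] suggests that one must choose between them. It shows that algorithms such as the Lasso, which treat features symmetrically and discard duplicated ones, have only trivial uniform stability. It is commonly read as saying that no sparse algorithm is uniformly stable; Chakraborty, Luo and Barber [2026] give a recent statement of this reading.

Motivated by this conflict, Liu, Wei, Lv and Li [2023] train a single-layer GCN with an $\ell_p$ penalty, $1<p\le2$. Their stability bound deteriorates as $p\to1$, while the weights in their experiments become sparser. An upper bound for one method cannot show that a trade-off is necessary, so the underlying question remains: *how stable can an accurate $k$-sparse learner be?*

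There are two difficulties. A sparse learner must exchange features as the data change, and it must do so gradually even when many features are tied. A lower bound must handle learners that break ties in arbitrary ways, so duplicating a feature is not enough.

Our contributions are as follows, with $\gamma=\log(2d)/(n\varepsilon)$.

- **Sparsity is free with a random penalty.** We give a learner that is sparse and $O(\gamma)$-stable for every sample and every seed (Theorem 1). No learner of the same accuracy does better (Theorem 3a). Nothing is assumed about correlations between features.
- **No fixed penalty works.** For every penalty, convex or not, an accurate minimizer is either unstable or far from sparse on some sample (Theorem 2). This covers every $\ell_p$ penalty and also rules out approximate sparsity.
- **Deterministic learners obey a square-root law.** Their stability is $\Omega(\gamma+\sqrt{\gamma/k})$ (Theorem 3b). We match this for the hinge loss, and for smooth losses when $n\ge k\log^2(2d)/\varepsilon^2$ (Theorem 4).

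Thus, as $n$ grows, the best stability of a sparse learner has order $1/n$, has order $1/\sqrt n$, or does not vanish, according to whether the learner is randomized, deterministic or a penalized minimizer.

### 1.1 Additional Related Work

**Stability and Generalization.** Hardt, Recht and Singer [2016] analyze SGD, Wibisono, Rosasco and Poggio [2009] analyze $\ell_p$ penalties, and Yuan and Li [2022] analyze hard thresholding. Nguyen-Cung and Nguyen [2026] obtain logarithm-free generalization bounds from stability. Chakraborty et al. [2026] study the cost of stability in estimation, including the estimation of a sparse mean. Epasto et al. [2020] find the optimal Lipschitz constant of soft-max functions. Their soft-max vanishes on clearly suboptimal coordinates but has full support at ties. Our Theorem 3a uses a standard shattering argument, as in Dwork and Feldman [2018], and serves as the benchmark.

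**Sparse and Randomized Schemes.** Maurey's sampling argument sparsifies any predictor in the $\ell_1$ ball [Shalev-Shwartz, Srebro and Zhang, 2010]. It preserves stability on average over the seed, but not for a fixed seed. Our penalty combines the elastic net [Zou and Hastie, 2005], random $\ell_1$ weights [Meinshausen and Bühlmann, 2010], exponential perturbations [Kalai and Vempala, 2005] and an $\ell_p$ term. We also borrow the distance to instability from Dwork and Lei [2009], and the extraction of fair signs from von Neumann [1951]. Chase, Moran and Yehudayoff [2023] used fixed-point arguments for a different notion of stability.

## 2 Preliminaries and Methodology

A single-layer GCN with graph filter $g(\mathbf L)$ and feature matrix $\mathbf X$ predicts $\sigma(\langle w,x\rangle)$ at a node, where $x$ is that node's row of $g(\mathbf L)\mathbf X$. As in Liu et al. [2023], labeled ego-graphs are drawn independently, so an example is a pair $z=(x,y)$. Ordinary linear prediction is the case of isolated nodes.

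We use the Lasso normalization $x\in[-1,1]^d$, with $d\ge2$. For raw features in $[-1,1]$, it holds after dividing the filter by its largest absolute row sum. The label set is $\{\pm1\}$ or $[-1,1]$.

Let $\ell(u,y)\ge0$ be the loss of the prediction $\sigma(u)$, assumed continuous, and write $\ell(w;z)=\ell(\langle w,x\rangle,y)$. The population risk is $R$, and the empirical risk on $D=(z_1,\dots,z_n)$ is $R_D$. The Hamming distance between samples is $\operatorname{dist}$, and samples at distance one are *neighbors*.

We write $\mathbb B$ for the unit $\ell_1$ ball and $\Delta_N$ for the probability simplex in $\mathbb R^N$. The $\ell_1$ distance from $w$ to the $k$-sparse vectors is $\operatorname{tail}_k(w)$. Throughout,
$$0<\varepsilon\le\tfrac18,\qquad \Lambda=\log(2d),\qquad \gamma=\frac{\Lambda}{n\varepsilon},\qquad \lambda=\frac{\varepsilon}{20\Lambda},$$
so that $1/(\lambda n)=20\gamma$. The letters $c,C$ denote positive absolute constants, which we do not optimize.

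**Assumption 1 (for upper bounds).** Each $\ell(\cdot,y)$ is convex and 1-Lipschitz on $[-1,1]$. We call the loss *$b$-smooth* if, in addition, its derivative is $b$-Lipschitz there.

This assumption is in force in Sections 2 and 3.

### 2.1 Empirical Risk Minimization with a Random Regularizer

Given a sparsity budget $k\le d$, put
$$K=\lfloor k/2\rfloor,\qquad m=\lfloor K/(4e^9)\rfloor,\qquad N=2dm,\qquad p=1+1/\log N,$$
and suppose $m\ge1$. Note that $\log N\le2\Lambda$. Let $P\in\mathbb R^{d\times N}$ have $m$ copies of each vector $\pm e_j$ as its columns, so that $P\Delta_N=\mathbb B$. Draw independent standard exponential variables $\xi_1,\dots,\xi_N$ and define
$$v(D)=\arg\min_{v\in\Delta_N}\ R_D(Pv)+\lambda\Psi(v),\qquad \Psi(v)=\frac m2\|v\|_2^2+\|v\|_p^p-\langle\xi,v\rangle. \tag{2.1}$$
On the simplex, the last term is a randomly weighted $\ell_1$ penalty, up to an additive constant.

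**Lemma 1.** For every $\xi$ and all neighbors $D,D'$,
$$\|v(D)-v(D')\|_1\le\frac2{\lambda n}\min\Big\{e\log N,\ \frac{\|v(D)\|_0+\|v(D')\|_0}{m}\Big\}.$$

The next lemma is the main step. The solution is sparse on a whole Hamming ball, including samples chosen with knowledge of $\xi$.

**Lemma 2.** Let $\rho^2=\varepsilon$ if the loss is 1-smooth, and $\rho=1$ otherwise. Suppose $C\rho^2\Lambda^3/\varepsilon^2\le k\le d$. For each sample $D$, with probability at least $1-\varepsilon/10$ over $\xi$, both of the following hold:

1. $R_D(Pv(D))\le\min_{\mathbb B}R_D+0.3\varepsilon$.
2. $\|v(D')\|_0\le K$ for every $D'$ with $\operatorname{dist}(D,D')\le\lambda n$.

All lemmas are proved in Appendix II.

## 3 Sparse and Stable Algorithms

### 3.1 Randomized Learners

For a given $\xi$, the solution may be dense on some samples. Let $\mathcal D_\xi=\{D:\|v(D)\|_0>K\}$. Our first learner shrinks to zero near this set:
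$$A_\xi(D)=\min\Big\{1,\frac{\operatorname{dist}(D,\mathcal D_\xi)}{\lambda n}\Big\}\,Pv(D).$$
This map is measurable: $v$ is continuous in $(D,\xi)$, so $\{\|v\|_0>K\}$ and its Hamming neighborhoods are open.

The distance may be hard to compute. Our second learner uses soft thresholding instead:
$$A'_\xi(D)=S_K(Pv(D)),\qquad S_K(w)_j=\operatorname{sign}(w_j)\big(|w_j|-\operatorname{tail}_K(w)/K\big)_+ .$$
It requires one convex program and one sort.

**Lemma 3.** The map $S_K$ has $2K$-sparse values, fixes every $K$-sparse vector, and is 3-Lipschitz in $\ell_1$.

### 3.2 A Deterministic Learner

Let the loss be $b$-smooth with $b\le1$. Suppose $C/\varepsilon\le k\le d$ and $n\ge C\Lambda/\varepsilon^2$. Split the sample into its first $n_1=\lceil n/2\rceil$ points $D_1$ and the rest $D_2$. We fit a dense predictor on $D_1$, and sparsify it with randomness extracted stably from $D_2$.

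**Dense solution.** Let $P_1=[I,-I]$, and let $q^0$ minimize $R_{D_1}(P_1q)+\lambda\sum_aq_a\log q_a$ over $\Delta_{2d}$. Put $q=(1-\varepsilon)q^0+\varepsilon\mathbf 1/(2d)$.

**Lemma 4.** Replacing one point of $D_1$ changes each $\log q_a$ by at most $C\gamma(1+\sqrt{b\Lambda/\varepsilon})$.

**Sampling one feature.** Let $Q$ be the least power of two with $Q\ge16d/\varepsilon$. Then $\log Q\le C\Lambda$.

**Lemma 5.** Let $\mathcal C$ be a set of size $Q^2$. For $q\in\Delta_{2d}$ with $\min_aq_a\ge8/Q$ and $\mathbf c\in\mathcal C$, there are 1-sparse vectors $U(q,\mathbf c)\in[0,1]^{2d}$ such that
$$\frac1{|\mathcal C|}\sum_{\mathbf c}U(q,\mathbf c)=\frac q{64},\qquad \|U(q,\mathbf c)-U(q',\mathbf c)\|_1\le C\|\log q-\log q'\|_\infty .$$

**Extracting a seed.** For $t\ge C\log Q$, the Gilbert–Varshamov bound gives a binary linear code of length $t$, size $Q^2$ and minimum distance at least $t/4$. Take $\mathcal C$ to be this code, viewed as a multiplicative subgroup of $\{\pm1\}^t$. Let $\eta=16e^4\sqrt{2\log|\mathcal C|/t}\le1$. For $\omega\in\{-1,0,1\}^t$ put
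$$\pi_{\mathbf c}(\omega)=\frac{e^{\eta\langle\mathbf c,\omega\rangle}}{\sum_{\mathbf c'}e^{\eta\langle\mathbf c',\omega\rangle}},\qquad \vartheta_{\mathbf c}(\omega)=(2\pi_{\mathbf c}(\omega)-1)_+ .$$
At most one $\vartheta_{\mathbf c}(\omega)$ is nonzero.

**Lemma 6.** Changing one coordinate of $\omega$ changes $\vartheta$ by at most $16\eta$ in $\ell_1$. If the coordinates are independent, symmetric, and each nonzero with probability at least $1/2$, then $\mathbb E\vartheta_{\mathbf c}$ does not depend on $\mathbf c$, and $\sum_{\mathbf c}\mathbb E\vartheta_{\mathbf c}\ge1/2$.

**The output.** Cut $D_2$ into disjoint pairs of blocks of length $\lceil1/\varepsilon\rceil$. Comparing the two blocks of a pair lexicographically gives a sign, which is $0$ for equal blocks. This produces $\Theta(n\varepsilon)$ signs.

Divide them into $\kappa=\min\{k-1,\lfloor c/\gamma\rfloor\}$ strings $\omega^1,\dots,\omega^\kappa$ of equal length $t=\Theta(n\varepsilon/\kappa)$, discarding leftovers. Choose $c$ small enough that $t\ge C\log Q$. Our hypotheses on $k$ and $n$ then give $\kappa\ge1/\varepsilon$. Set
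$$V_s=\sum_{\mathbf c}\vartheta_{\mathbf c}(\omega^s)U(q,\mathbf c),\qquad V=\sum_{s=1}^\kappa V_s,\qquad \tilde w=\frac{P_1V}{\max\{\|V\|_1,\kappa/256\}}.$$

A distribution close to a point mass supplies too few nonzero signs, so we treat it separately. Let $\hat z$ be a most frequent point of $D_1$, and let $\varrho$ be the fraction of points of $D_1$ that differ from it. Let $w^\circ$ be a 1-sparse minimizer of $\ell(\cdot;\hat z)$ on $\mathbb B$, chosen by a fixed rule. One exists, because a feature of largest magnitude realizes every attainable prediction. The learner returns
$$A_{\det}(D)=\chi w^\circ+(1-\chi)\tilde w,\qquad \chi=\min\{1,(3-\varrho/\varepsilon)_+\}.$$

## 4 Stability and Generalization Bounds

**Definition 1.** A learner $A$ maps a sample of size $n$, and possibly an independent seed, to $\mathbb R^d$.

- It is *$k$-sparse* if $\|A(D)\|_0\le k$ for every sample and every seed.
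- It is *$\beta$-stable* if $|\ell(A(D);z)-\ell(A(D');z)|\le\beta$ for every seed, all neighbors $D,D'$ and all $z$.
- It is *$\varepsilon$-accurate* if $\mathbb E R(A(D))\le\min_{\mathbb B}R+\varepsilon$ for every distribution, where the expectation is over the i.i.d. sample and the seed.

This stability is stronger than the version averaged over the seed, which is the one usually proved for SGD.

**Theorem 1 (optimal stability with sparsity).** Let Assumption 1 hold and $n\ge32\Lambda/\varepsilon^2$. Suppose $k\le d$, and
$$k\ge C\Lambda^3/\varepsilon\ \text{ if the loss is 1-smooth},\qquad k\ge C\Lambda^3/\varepsilon^2\ \text{ otherwise}.$$
Then $A_\xi$ and $A'_\xi$ are $k$-sparse and $\varepsilon$-accurate. Moreover, $A_\xi$ is $C\gamma$-stable and $A'_\xi$ is $C\gamma\Lambda$-stable.

**Remark 1.** At the usual rate $\varepsilon\asymp\sqrt{\Lambda/n}$, a smooth loss gives stability $O(\sqrt{\Lambda/n})$ with $O(\Lambda^{5/2}\sqrt n)$ features. The sparsity in the smooth case is optimal up to logarithms, even without stability. To see this, take $x$ uniform on $\{\pm1\}^{2k}$, let $y$ be the mean of its coordinates, and use the loss $(u-y)^2/4$. Every $k$-sparse predictor then has excess risk at least $1/(16k)$.

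**Remark 2.** Nguyen-Cung and Nguyen [2026, Corollary 1] show that a deterministic $\beta$-stable learner with losses in $[0,B]$ satisfies, with probability at least $1-\delta$,
$$|R(A(D))-R_D(A(D))|\le C\Big(\beta\log(e/\delta)+B\sqrt{\log(e/\delta)/n}\Big).$$
This applies to $A_\xi$ with $\beta=C\gamma$, for every value of $\xi$.

The lower bounds do not need convexity, and they allow outputs outside $\mathbb B$. They need the loss to depend on the prediction.

**Assumption 2 (for lower bounds).** The function $u\mapsto\ell(u,-1)-\ell(u,1)-u$ is nondecreasing. For $y=\pm1$ and all real $u$,
$$\ell(u,y)-\ell(y,y)\ge\tfrac14-\tfrac12yu .$$

Both assumptions hold for the square loss $(u-y)^2/4$, the logistic loss $\log(1+e^{-yu})$ and the hinge loss $(1-yu)_+$. These are $b$-smooth on $[-1,1]$ with $b=1/2$, $1/4$ and $0$, respectively. The logistic loss is the cross-entropy of a sigmoid GCN.

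**Theorem 2 (no fixed penalty works).** Let Assumption 2 hold. Let $\Omega:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be any function that is finite somewhere. Let $A$ be deterministic, with $A(D)\in\arg\min(R_D+\Omega)$ for every $D$. If $A$ is $\frac18$-accurate and $\beta$-stable, then for every $k<d$,
$$6\beta+\sup_D\operatorname{tail}_k(A(D))\ \ge\ \frac14\Big(1-\frac kd\Big).$$

**Remark 3.** The penalty may depend on $n$, treat features unequally and encode constraints. Ties may be broken arbitrarily. In particular, no choice of $p$ or of the regularization weight makes an accurate $\ell_p$-regularized minimizer both stable and approximately sparse on all samples.

**Theorem 3 (lower bounds for all learners).** Let Assumption 2 hold, and let $A$ be $\varepsilon$-accurate and $\beta$-stable.

(a) We have $\beta\ge c\gamma$.

(b) If $A$ is also deterministic and $k$-sparse with $k\le d/2$, then
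$$\beta\ge c\Big(\gamma+\sqrt{\frac{\log(d/k)}{kn\varepsilon}}\Big).$$

**Theorem 4 (deterministic upper bound).** Let Assumption 1 hold with a $b$-smooth loss, $b\le1$. Suppose $C/\varepsilon\le k\le d$ and $n\ge C\Lambda/\varepsilon^2$. Then $A_{\det}$, run with $c\varepsilon$ in place of $\varepsilon$, is $k$-sparse, $\varepsilon$-accurate and $\beta$-stable with
$$\beta\le C\Big(\gamma+\sqrt{\gamma/k}+\gamma\sqrt{b\Lambda/\varepsilon}\Big).$$

The last term vanishes when $b=0$. It is at most $\sqrt{\gamma/k}$ when $n\ge k\Lambda^2/\varepsilon^2$. Combining the four theorems gives the trade-off.

**Corollary 1.** Consider the square, logistic or hinge loss, with $n\ge C\Lambda/\varepsilon^2$. The best stability of an $\varepsilon$-accurate $k$-sparse learner is as follows.

| Learner | Best stability | Range |
|---|---|---|
| Randomized | $\Theta(\gamma)$, as without sparsity | $C\Lambda^3/\varepsilon\le k\le d$ |
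| Deterministic | $\Theta(\gamma+\sqrt{\gamma/k})$ | $C/\varepsilon\le k\le\sqrt d$; for square and logistic loss also $n\ge k\Lambda^2/\varepsilon^2$ |
| Minimizer with a fixed penalty | at least $1/48$ | $k\le d/2$ |

## 5 Conclusion

The conflict between sparsity and uniform stability is unavoidable for fixed penalties, follows a square-root law for deterministic learners, and disappears under a random penalty. Two quantitative questions remain open. For smooth nonlinear losses with $n<k\Lambda^2/\varepsilon^2$, our deterministic bounds differ by a factor of up to $C\sqrt{\Lambda/\varepsilon}$. Also, the efficient learner $A'_\xi$ loses a factor $\Lambda$ against the optimum, and we do not know how to compute $A_\xi$ efficiently.

## References

- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- A. Chakraborty, Y. Luo and R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.
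- Z. Chase, S. Moran and A. Yehudayoff. Stability and replicability in learning. *FOCS*, 2023.
- P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.
- C. Dwork and V. Feldman. Privacy-preserving prediction. *COLT*, 2018.
- C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
- A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. *NeurIPS*, 2020.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- S. Liu, L. Wei, S. Lv and M. Li. Stability and generalization of $\ell_p$-regularized stochastic learning for GCN. *IJCAI*, 2023.
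- N. Meinshausen and P. Bühlmann. Stability selection. *JRSS B*, 2010.
- T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
- S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 2010.
- S. Verma and Z.-L. Zhang. Stability and generalization of graph convolutional neural networks. *KDD*, 2019.
- J. von Neumann. Various techniques used in connection with random digits. *NBS Appl. Math. Series* 12, 1951.
- A. Wibisono, L. Rosasco and T. Poggio. Sufficient conditions for uniform stability of regularization algorithms. MIT CSAIL technical report, 2009.
- H. Xu, C. Caramanis and S. Mannor. Sparse algorithms are not stable: a no-free-lunch theorem. *IEEE TPAMI*, 2012.
- X.-T. Yuan and P. Li. Stability and risk bounds of iterative hard thresholding. arXiv:2203.09413, 2022.
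- H. Zou and T. Hastie. Regularization and variable selection via the elastic net. *JRSS B*, 2005.

## Appendix I: Proofs of the Theorems

### I.1 Proof Sketch and Tools

Our learners take values in $\mathbb B$, where Assumption 1 gives $|\ell(w;z)-\ell(w';z)|\le\|w-w'\|_1$. For the upper bounds it therefore suffices to control the weights. Conversely, under Assumption 2, testing $x=\operatorname{sign}(w-w')$ with both labels gives
$$\|w-w'\|_1\le2\sup_z|\ell(w;z)-\ell(w';z)|. \tag{I.1}$$

For accuracy, let $w^*$ minimize $R$ on $\mathbb B$, and put $Z_D=\sup_{\mathbb B}(R-R_D)-(R-R_D)(w^*)\ge0$. Under Assumption 1, for all $w\in\mathbb B$,
$$R(w)-R(w^*)\le R_D(w)-\min_{\mathbb B}R_D+Z_D,\qquad \mathbb EZ_D\le2\sqrt{2\Lambda/n}. \tag{I.2}$$
The last bound follows from symmetrization, contraction and the sub-Gaussian maximal inequality.

The lower bounds use a fixed point to make a feature informative only if the learner neglects it.

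**Lemma 7.** For every continuous $G:[0,1]^d\to\mathbb R^d$ there is $\theta\in[0,1]^d$ with $\max_j\theta_j=1$ such that $G_j(\theta)=\min_lG_l(\theta)$ whenever $\theta_j>0$.

An accurate learner must then put weight on features that it rarely selects. The next lemma shows that such weights are sensitive to the data. The usual logarithmic Sobolev inequality does not suffice here, because its constant depends on the smallest atom [Diaconis and Saloff-Coste, 1996].

**Lemma 8.** Let $D$ have $n$ independent, finitely supported coordinates, and let $D^i$ be $D$ with coordinate $i$ resampled. Let $f\ge0$ change by at most $a$ between neighbors, and suppose $\Pr(f>0)\le\delta\le1/2$. With $\mathcal E(f)=\sum_i\mathbb E(f(D)-f(D^i))^2$,
$$\mathbb Ef^2\le4a^2\Pr(f>0)+\frac{240\,\mathcal E(f)}{\log(1/\delta)}.$$

Below, $z_0=(0,1)$ is an example whose loss does not depend on $w$.

### I.2 Proof of Theorem 1

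The learner $A_\xi$ is zero on $\mathcal D_\xi$ and $K$-sparse elsewhere. Let $D,D'$ be neighbors. If one lies in $\mathcal D_\xi$, its output is zero and the other output has norm at most $1/(\lambda n)$. If neither does, Lemma 1 gives
$$\|A_\xi(D)-A_\xi(D')\|_1\le\frac1{\lambda n}+\frac{4K}{\lambda nm}\le C\gamma .$$
By Lemmas 1 and 3, $A'_\xi$ is $k$-sparse and has stability at most $6e\log N/(\lambda n)\le C\gamma\Lambda$.

On the event of Lemma 2, both learners return $Pv(D)$. Off this event their empirical excess risk is at most 2. By (I.2), their expected excess risk is at most $0.3\varepsilon+0.2\varepsilon+2\sqrt{2\Lambda/n}\le\varepsilon$. ∎

### I.3 Proof of Theorem 2

For $\theta\in[0,1]^d$, let $D_\theta^z$ consist of $n-1$ copies of $(\theta,1)$ followed by $z$. Put $w_\theta=A(D_\theta^{z_0})$. It minimizes
$$\Phi_\theta(w)=(n-1)\ell(\langle w,\theta\rangle,1)+n\Omega(w).$$

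Suppose $\theta_j=1$ for some $j$. Apply accuracy to the point mass at $(\theta,1)$, with comparator $e_j$. Assumption 2 gives $\langle A(D_\theta^{(\theta,1)}),\theta\rangle\ge1/4$. By (I.1),
$$\langle w_\theta,\theta\rangle\ge\tfrac14-2\beta. \tag{I.3}$$

Next we bound the jumps of $\theta\mapsto w_\theta$. Fix $\delta>0$. By (I.1) the range of $A$ is bounded. Hence there is $r>0$ such that $|\Phi_\theta-\Phi_{\theta'}|\le\delta$ on this range whenever $\|\theta-\theta'\|_\infty\le r$. For such a pair, $\Phi_\theta(w_{\theta'})\le\min\Phi_\theta+2\delta$.

Since $A(D_\theta^z)$ minimizes $\Phi_\theta+\ell(\cdot;z)$, we get $\ell(A(D_\theta^z);z)\le\ell(w_{\theta'};z)+2\delta$. Stability then gives $\ell(w_\theta;z)\le\ell(w_{\theta'};z)+\beta+2\delta$ for every $z$. Exchanging $\theta$ and $\theta'$ and using (I.1),
$$\|w_\theta-w_{\theta'}\|_1\le h:=2\beta+4\delta .$$

Take a finite $r/2$-net $(\theta^i)$ of the cube. Let $G(\theta)$ be the average of the vectors $|w_{\theta^i}|$, with weights proportional to $(r-\|\theta-\theta^i\|_\infty)_+$. Absolute values are taken coordinatewise. Then $G$ is continuous and $\|G(\theta)-|w_\theta|\|_1\le h$.

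Choose $\theta$ by Lemma 7, and put $g=\min_jG_j(\theta)\ge0$. By (I.3),
$$\tfrac14-2\beta\le\sum_{j:\theta_j>0}|w_{\theta,j}|\le dg+h .$$
Summing $G_j(\theta)\ge g$ outside the $k$ largest coordinates of $|w_\theta|$ gives $(d-k)g\le\operatorname{tail}_k(w_\theta)+h$. Therefore
$$\operatorname{tail}_k(w_\theta)\ge\tfrac14(1-k/d)-2\beta-2h .$$
Let $\delta\to0$. ∎

### I.4 Proof of Theorem 3

Put $\tau=8\varepsilon\le1$.

**(a)** Let $T=\lfloor\log_2d\rfloor$. Choose $x^1,\dots,x^T\in\{\pm1\}^d$ so that each $s\in\{\pm1\}^T$ equals $(x^1_j,\dots,x^T_j)$ for some $j=j(s)$. Let $\mu_s$ give mass $\tau/T$ to each $(x^t,s_t)$ and the remaining mass to $z_0$.

Fix a seed whose expected excess risk, averaged over $s$, is at most $\varepsilon$. Let $\bar w_s$ be the mean output under $\mu_s$. Comparing with $e_{j(s)}$ and using Assumption 2, the average of $s_t\langle\bar w_s,x^t\rangle$ over $s$ and $t$ is at least $1/4$. Hence some $s,s'$ that differ in one place satisfy $\|\bar w_s-\bar w_{s'}\|_1\ge1/2$.

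Samples from $\mu_s$ and $\mu_{s'}$ can be coupled to differ in $n\tau/T$ places on average. By (I.1), $1/2\le2\beta n\tau/T$, which proves (a).

**(b)** Let $\mu_\theta$ return $z_0$ with probability $1-\tau$. Otherwise it returns $(x,1)$, where the $x_j\in\{0,1\}$ are independent with means $\theta_j$. The functions
$$G_j(\theta)=\Pr_{D\sim\mu_\theta^n}\big(A(D)_j\ne0\big)$$
are polynomials in $\theta$, and their sum is at most $k$. Choose $\theta$ by Lemma 7 and let $J=\{j:\theta_j>0\}$. Then $G_j(\theta)\le k/d$ for all $j\in J$.

Some $\theta_j$ equals 1, so accuracy and Assumption 2 give $\mathbb E\langle A(D),\theta\rangle\ge1/4$. Put $f_j=|A(D)_j|$. Sparsity and the Cauchy–Schwarz inequality give $\sum_{j\in J}\mathbb Ef_j^2\ge1/(16k)$.

Resampling a point changes it with probability at most $2\tau$. By (I.1),
$$\sum_j\mathcal E(f_j)\le\sum_i\mathbb E\|A(D)-A(D^i)\|_1^2\le8n\tau\beta^2 .$$
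Apply Lemma 8 with $a=2\beta$ and $\delta=k/d$, and sum over $J$:
$$\frac1{16k}\le16k\beta^2+\frac{Cn\varepsilon\beta^2}{\log(d/k)}.$$
So either $\beta^2\ge c\log(d/k)/(kn\varepsilon)$ or $\beta\ge c/k$. In the second case, multiplying by the bound in (a) gives $\beta^2\ge c\gamma/k$, which implies the first bound. Together with (a), this proves (b). ∎

### I.5 Proof of Theorem 4

We analyze the learner with parameter $\varepsilon$ and prove accuracy $C\varepsilon$. Rescaling $\varepsilon$ then gives the theorem. The output lies in $\mathbb B$ and has at most $\kappa+1\le k$ nonzero entries.

**Stability.** The map $V\mapsto\tilde w$ is $(512/\kappa)$-Lipschitz in $\ell_1$. By Lemmas 4 and 5, a replacement in $D_1$ moves $\tilde w$ by at most $C\gamma(1+\sqrt{b\Lambda/\varepsilon})$.

A replacement in $D_2$ changes at most one sign. Since $\eta\le C\sqrt{\gamma\kappa}$, Lemma 6 shows that it moves $\tilde w$ by at most
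$$C\eta/\kappa\le C\sqrt{\gamma/\kappa}\le C\big(\gamma+\sqrt{\gamma/k}\big).$$

Finally, $\chi$ changes by at most $1/(n_1\varepsilon)$. If $\chi>0$ for two neighbors, then $\hat z$ has frequency above $5/8$ in both, so they share the same $w^\circ$. The final mixture therefore adds at most $2/(n_1\varepsilon)\le C\gamma$.

**Accuracy.** Write $\operatorname{exc}(w)=R(w)-R(w^*)\in[0,2]$. By convexity,
$$\operatorname{exc}(A_{\det})\le\chi\operatorname{exc}(w^\circ)+(1-\chi)\operatorname{exc}(\tilde w).$$
If $\chi>0$, the empirical excess risk of $w^\circ$ on $D_1$ is at most $2\varrho\le6\varepsilon$. By (I.2), the first term has mean at most $C\varepsilon$.

The signs are i.i.d. and symmetric. Suppose first that they vanish with probability above $1/2$. This probability equals $(\sum_z\mu\{z\}^2)^{\lceil1/\varepsilon\rceil}$, where $\mu$ is the data distribution. So $\mu$ has an atom of mass at least $2^{-\varepsilon}\ge1-\varepsilon$. Chebyshev's inequality gives $\Pr(\chi<1)\le1/(n_1\varepsilon)\le\varepsilon$, which bounds the second term.

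Otherwise Lemma 6 applies. Condition on $D_1$. The $V_s$ are i.i.d. with mean $\alpha q$ for some $\alpha\ge1/128$. Put
$$\bar w=P_1q,\qquad W=\|V\|_1,\qquad W^+=\max\{W,\kappa/256\},\qquad Y=P_1V-W\bar w .$$
Then
$$\tilde w-\bar w=Y/W^+-(1-W/W^+)\bar w .$$

Fix $x\in[-1,1]^d$. The variable $\langle Y,x\rangle$ has mean zero and variance at most $4\kappa$. The variable $W$ has mean $\alpha\kappa$ and variance at most $\kappa$. Moreover,
$$\Pr(W\ne W^+)\le\frac C\kappa,\qquad \Big|\frac1{W^+}-\frac1{\alpha\kappa}\Big|\le\frac{C|W-\alpha\kappa|}{\kappa^2}.$$
By Cauchy–Schwarz, both $|\mathbb E\langle\tilde w-\bar w,x\rangle|$ and $\mathbb E\langle\tilde w-\bar w,x\rangle^2$ are at most $C/\kappa\le C\varepsilon$. Smoothness now gives $\mathbb E[R(\tilde w)\mid D_1]\le R(\bar w)+C\varepsilon$.

The empirical excess risk of $\bar w$ on $D_1$ is at most $\lambda\Lambda+2\varepsilon$. Applying (I.2) completes the proof. ∎

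## Appendix II: Proofs of the Lemmas

### II.1 Proof of Lemma 1

Write $v=v(D)$, $v'=v(D')$ and $u=v-v'$. Optimality and convexity give
$$R_D(Pv')-R_D(Pv)+\lambda\langle\nabla\Psi(v),v'-v\rangle\ge0 .$$
Add the same inequality with the two samples exchanged. The common examples cancel, leaving
$$\lambda\langle\nabla\Psi(v)-\nabla\Psi(v'),u\rangle\le2\|u\|_1/n .$$

The quadratic term contributes $m\|u\|_2^2\ge m\|u\|_1^2/\|u\|_0$ to this inner product. With $v^t=v'+tu$, the $\ell_p$ term contributes
$$p(p-1)\int_0^1\sum_{a:u_a\ne0}(v^t_a)^{p-2}u_a^2\,dt\ \ge\ \frac{\|u\|_1^2}{e\log N}.$$
Here we used Cauchy–Schwarz and $\sum_a(v_a^t)^{2-p}\le N^{p-1}=e$. Each contribution gives one of the two bounds. ∎

### II.2 Proof of Lemma 2

**Accuracy.** With probability at least $1-1/N$, we have $\max_a\xi_a\le2\log N\le4\Lambda$. Call this event $E$. Every point of $\mathbb B$ has a representative in $\Delta_N$ that is spread equally over the $m$ copies of each column, and for it $\Psi\le3/2$. Hence on $E$, for every sample $D'$,
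$$R_{D'}(Pv(D'))\le\min_{\mathbb B}R_{D'}+6\lambda\Lambda. \tag{II.1}$$
This gives the first claim.

**Optimality conditions.** Let $\operatorname{dist}(D,D')\le\lambda n$, and write $v=v(D')$ and $w=Pv$. Extend the loss from $[-1,1]$ to a convex 1-Lipschitz function on $\mathbb R$. There are subgradients $r'_i\in[-1,1]$ of the losses of $D'$ at the predictions of $w$, and a number $\nu$, such that $s=-\frac1{\lambda n}P^\top\sum_ir_i'x_i'$ satisfies
$$s_a+\xi_a-mv_a-pv_a^{p-1}\le\nu\quad\text{for all }a,\qquad\text{with equality if }v_a>0. \tag{II.2}$$

**A net for the scores.** Let $X$ have the feature vectors of $D$ as rows. Put $r_i=r'_i$ where the two samples agree. Elsewhere, let $r_i$ be a subgradient of $\ell(\cdot,y_i)$ at $\langle w,x_i\rangle$. Then
$$\Big\|s+\frac{P^\top X^\top r}{\lambda n}\Big\|_\infty\le2 .$$

On $E$, the vector $r$ lies in a Euclidean ball of radius $\rho\sqrt n$ whose center depends only on $D$. For $\rho=1$ the center is zero.

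In the smooth case, let $\hat w$ minimize $R_D$ on $\mathbb B$, and let $\hat r$ be its vector of loss derivatives. By (II.1), $R_D(w)-R_D(\hat w)\le6\lambda\Lambda+4\lambda\le\varepsilon/2$. A convex 1-smooth function $\varphi$ on an interval satisfies
$$(\varphi'(u)-\varphi'(\hat u))^2\le2\big(\varphi(u)-\varphi(\hat u)-\varphi'(\hat u)(u-\hat u)\big).$$
Sum this over the examples and use $\langle\nabla R_D(\hat w),w-\hat w\rangle\ge0$. This gives $\|r-\hat r\|_2^2\le\varepsilon n$.

We now use the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [Ledoux and Talagrand, 1991, Section 3.3]. For any seminorm on $\mathbb R^n$, a Euclidean ball of radius $T$ is covered by $\exp(CT^2(\mathbb E\|g\|)^2)$ unit balls of the seminorm, where $g$ is standard Gaussian.

For $\|r\|=\|X^\top r\|_\infty/(\lambda n)$ we have $\mathbb E\|g\|\le\sqrt{2n\Lambda}/(\lambda n)$. So there is a set $\mathcal N\subset\mathbb R^N$, depending only on $D$, with
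$$\log|\mathcal N|\le C\rho^2\Lambda/\lambda^2\le m/8 .$$
On $E$, every score vector $s$ as above is within 3 of some $\bar s\in\mathcal N$ in $\ell_\infty$.

**Counting large scores.** For a fixed $\bar s$, let $M(u)=\#\{a:\bar s_a+\xi_a\ge u\}$. Its mean is $\sum_a\min\{1,e^{\bar s_a-u}\}$. Choose $u_0$ with $\mathbb EM(u_0)=2m$. Then $\mathbb EM(u_0-9)\le2e^9m$. By Chernoff's bounds, with probability at least $1-2e^{-m/4}$,
$$M(u_0)\ge m,\qquad M(u_0-9)\le4e^9m\le K. \tag{II.3}$$
So $E$ holds, together with (II.3) for all $\bar s\in\mathcal N$, except with probability $1/N+2e^{-m/8}\le\varepsilon/10$.

On this event, take $\bar s$ within 3 of $s$. At least $m$ indices satisfy $\bar s_a+\xi_a\ge u_0$, and one of them has $v_a\le1/m$. For that index, (II.2) gives $\nu\ge u_0-3-1-2$. Every index with $v_a>0$ has $s_a+\xi_a\ge\nu$, and hence $\bar s_a+\xi_a\ge u_0-9$. By (II.3) there are at most $K$ such indices. ∎

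### II.3 Proof of Lemma 3

Let $\tau(w)=\operatorname{tail}_K(w)/K$. Outside the $K$ largest coordinates of $|w|$, at most $K$ exceed $\tau(w)$. This proves sparsity. If $w$ is $K$-sparse, then $\tau(w)=0$ and $S_K(w)=w$.

Suppose $\tau(w')\le\tau(w)$. Thresholding both vectors at $\tau(w)$ does not increase their distance. Lowering the threshold for $w'$ to $\tau(w')$ affects at most $2K$ coordinates. Each moves by at most $\tau(w)-\tau(w')\le\|w-w'\|_1/K$. ∎

### II.4 Proof of Lemma 4

Mixing with the uniform vector does not increase logarithmic ratios, so it suffices to treat $q^0$. Write $q,q'$ for the minimizers on neighbors $D_1,D_1'$, and put $u=q-q'$. Define
$$g=P_1^\top\nabla R_{D_1}(P_1q),\qquad \tilde g=P_1^\top\nabla R_{D_1}(P_1q'),\qquad g'=P_1^\top\nabla R_{D_1'}(P_1q').$$
Then $q\propto e^{-g/\lambda}$, $q'\propto e^{-g'/\lambda}$ and $\|\tilde g-g'\|_\infty\le2/n_1$. Pinsker's inequality gives $\lambda\|u\|_1^2\le\langle g'-g,u\rangle$. Hence
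$$\langle g-\tilde g,u\rangle\le\frac{2\|u\|_1}{n_1}-\lambda\|u\|_1^2\le\frac1{\lambda n_1^2}.$$

Let $\delta_i$ be the derivative of the $i$-th loss at the prediction of $P_1q$, minus that at the prediction of $P_1q'$. Convexity and smoothness give $\delta_i^2\le b\,\delta_i\langle P_1u,x_i\rangle$. Therefore
$$\|g-\tilde g\|_\infty^2\le\frac1{n_1}\sum_i\delta_i^2\le b\langle g-\tilde g,u\rangle\le\frac b{\lambda n_1^2}.$$
Finally, $\|\log q-\log q'\|_\infty\le2\|g-g'\|_\infty/\lambda\le2(2+\sqrt{b/\lambda})/(\lambda n_1)$. ∎

### II.5 Proof of Lemma 5

Identify $\mathcal C$ with the affine functions on the field of order $Q$, and evaluate a uniformly random one at $2d$ distinct points. After relabeling the field, this gives pairwise independent variables $\zeta_a$, each uniform on $\{1/Q,2/Q,\dots,1\}$. Put
$$\phi_a=(1-4\zeta_a/q_a)_+,\qquad \psi_a=\big(\phi_a-\max_{a'\ne a}\phi_{a'}\big)_+,\qquad U_a=\frac{q_a}{64\,\mathbb E\psi_a}\,\psi_a .$$
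At most one $\psi_a$ is nonzero, and $\mathbb EU=q/64$.

We have $\Pr(\phi_a>0)\le q_a/4$ and $\mathbb E\phi_a\ge\frac12\Pr(\zeta_a\le q_a/8)\ge q_a/32$. By pairwise independence,
$$\frac{q_a}4\ge\mathbb E\psi_a\ge\mathbb E\Big[\phi_a\Big(1-\sum_{a'\ne a}\mathbf 1\{\phi_{a'}>0\}\Big)\Big]\ge\frac34\mathbb E\phi_a\ge\frac{q_a}{64}.$$
In particular, $U_a$ is well defined and at most 1.

Let $\Gamma=\|\log q-\log q'\|_\infty$. We may assume $\Gamma\le1$. Each $\phi_a$ is 1-Lipschitz in $\log q_a$, so $\psi_a$ changes by at most $2\Gamma$. It changes only if $\zeta_a\le eq_a/4$. Hence $\mathbb E\psi_a/q_a$, which lies in $[1/64,1/4]$, changes by at most $C\Gamma$. The same follows for each $U_a$, and at most two coordinates of $U$ are involved. ∎

### II.6 Proof of Lemma 6

Changing one coordinate changes each $\log\pi_{\mathbf c}$ by at most $4\eta$. Thus $\pi$ moves by at most $8\eta$ in $\ell_1$, and $\vartheta$ by at most $16\eta$.

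Multiplying $\omega$ by a codeword preserves its law, and these multiplications permute the $\vartheta_{\mathbf c}$ transitively. So their means are equal.

Let $m_l=\sum_{\mathbf c}\pi_{\mathbf c}\mathbf c_l$. With the other coordinates fixed, $m_l=\tanh(h+\eta\omega_l)$ for some $h\in(-\infty,\infty]$. The function $\log(1-\tanh^2)$ is 2-Lipschitz and $\eta\le1$. Averaging over $\omega_l$ therefore gives
$$\mathbb E[\omega_lm_l]\ge\tfrac14\mathbb E\big[\tanh(h+\eta)-\tanh(h-\eta)\big]\ge\frac{\eta}{2e^4}\,\mathbb E(1-m_l^2).$$

The minimum distance of the code gives
$$\sum_l(1-m_l^2)=2\sum_{\mathbf c,\mathbf c'}\pi_{\mathbf c}\pi_{\mathbf c'}\operatorname{dist}(\mathbf c,\mathbf c')\ge\frac t2\big(1-\max_{\mathbf c}\pi_{\mathbf c}\big).$$
On the other hand,
$$\sum_l\mathbb E[\omega_lm_l]\le\mathbb E\max_{\mathbf c}\langle\mathbf c,\omega\rangle\le\sqrt{2t\log|\mathcal C|}.$$
By the choice of $\eta$, these bounds give $\mathbb E\max_{\mathbf c}\pi_{\mathbf c}\ge3/4$. Hence $\sum_{\mathbf c}\mathbb E\vartheta_{\mathbf c}\ge1/2$. ∎

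### II.7 Proof of Lemma 7

Let $\Pi$ be Euclidean projection onto $\Delta_d$. By Brouwer's theorem, the map $u\mapsto\Pi(u-G(u/\|u\|_\infty))$ has a fixed point $u\in\Delta_d$. Put $\theta=u/\|u\|_\infty$. The projection inequality gives $\langle G(\theta),u'-u\rangle\ge0$ for all $u'\in\Delta_d$. So $u$ is supported on the smallest coordinates of $G(\theta)$. ∎

### II.8 Proof of Lemma 8

Since $(\mathbb Ef)^2\le\delta\,\mathbb Ef^2$, the Efron–Stein inequality gives $\mathbb Ef^2\le2\operatorname{Var}f\le\mathcal E(f)$. This settles the case $\delta>1/16$.

Now let $\delta\le1/16$. We may assume $\mathbb Ef^2>4a^2\Pr(f>0)$. Put $g=(f-a)_+$. The triangle inequality gives $\mathbb Eg^2\ge\frac14\mathbb Ef^2$.

Let $M_i$ and $H_i$ be the conditional means of $g^2$ and $f^2$ given the first $i$ coordinates. Then $H_0\le4M_0$. Since $g(D)\le f(D^i)$, we also have
$$M_i\le H_{i-1}. \tag{II.4}$$
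Let $T$ be the first $i<n$ with $H_i>8M_i$, and let $T=n$ if there is none. We bound the relative entropy $\mathrm{KL}$ of the probability measure with density $M_T/M_0$ from both sides.

**Lower bound.** Optional stopping gives
$$\mathbb E[M_T\mathbf 1\{T<n\}]\le H_0/8\le M_0/2 .$$
On $\{T=n\}$ we have $M_T=g^2$, which vanishes unless $f>0$. So the new measure gives mass at least $1/2$ to $\{f>0\}$, an event of original probability at most $\delta$. By data processing,
$$\mathrm{KL}\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).$$

**Upper bound.** By (II.4), $M_i\le8M_{i-1}$ for $1\le i\le T$. For $0\le u\le8$,
$$\varphi(u):=u\log u-u+1\le(u-1)^2\le15(\sqrt u-1)^2 .$$
Telescope $M_i\log M_i$ up to time $T$, omitting the terms with $M_{i-1}=0$, which vanish. The martingale property gives
$$M_0\,\mathrm{KL}=\sum_{i=1}^n\mathbb E\Big[\mathbf 1\{i\le T\}\,M_{i-1}\,\varphi\Big(\frac{M_i}{M_{i-1}}\Big)\Big]\le15\sum_{i=1}^n\mathbb E\big(\sqrt{M_i}-\sqrt{M_{i-1}}\big)^2 .$$

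Given the first $i$ coordinates of $D$, the conditional $L_2$ norms of $g(D)$ and $g(D^i)$ are $\sqrt{M_i}$ and $\sqrt{M_{i-1}}$. By the triangle inequality, the last sum is at most $\mathcal E(g)\le\mathcal E(f)$.

Combining the two bounds gives $\mathbb Ef^2\le4M_0\le240\,\mathcal E(f)/\log(1/\delta)$. ∎
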